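\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}_n}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\PIF}{\operatorname{PIF}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\yn}{\mathbf{y}_n}
\newcommand{\Yn}{\mathbf{Y}_n}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Generalized Bayesian Likelihood-Free Inference on Unbounded Spaces:\\ Optimal Distribution-Free Bounds for the Energy Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy score posterior is a generalized Bayesian posterior for simulator models. Pacchiardi, Khoo and Dutta proved a generalization bound of order $n^{-1/2}$ for it when the data space is bounded, and left unbounded spaces and adversarial contamination open. We settle both questions for exponents $\beta\le1$, which include the usual energy score. Our bound holds for every data distribution on a Hilbert space. Its constants do not depend on the dimension, and it requires moments only of the simulator. The rate moves from $n^{-1/2}$ to $n^{-1}$ as the misspecification vanishes. For a well-specified simulator with $q$ moments, a fraction $\epsilon$ of adversarial outliers costs $\epsilon^{2-\beta/q}$. Apart from a term due to the prior, the bound is minimax optimal jointly in the sample size, confidence level, contamination and misspecification. For $\beta>1$, no procedure admits a distribution-free bound. We also establish global bias-robustness on unbounded spaces.
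\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a model $P_\theta$ which can be simulated but whose likelihood cannot be evaluated. Generalized Bayesian inference \citep{bissiri} updates a prior $\pi$ through a loss function, and so applies to such a model whenever the loss can be estimated from simulations. \citet{source} take the loss to be a Scoring Rule (SR) $S$, which gives the \emph{scoring rule posterior}
\begin{equation}\label{eq:post}
\pi_S(\dd\theta|\yn)\propto\exp\Big\{-w\sum_{i=1}^nS(P_\theta,y_i)\Big\}\pi(\dd\theta),\qquad w>0 .
\end{equation}
They study two scores. The kernel score yields the MMD-Bayes posterior of \citet{mmdbayes}. The energy score \citep{gneiting} is
\begin{equation}\label{eq:energy}
S(P,y)=2\,\E\|X-y\|^\beta-\E\|X-X'\|^\beta,\qquad X,X'\overset{iid}{\sim}P,\quad\beta\in(0,2),
\end{equation}
and is used with $\beta=1$ in all their experiments.

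Their finite-sample guarantee, Theorem~3 in \citet{source}, says that the posterior expectation of the divergence exceeds its minimum by $O(\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$. For the energy score, this result and the accompanying robustness result (their Theorem~4) need a bounded data space. This rules out the normal and g-and-k models on which the method is tested, as well as the Cauchy data in their misspecified experiments, for which the expected score is infinite. The authors list both unbounded spaces and adversarial contamination as future work.

In this work, we show that for $\beta\le1$ no tail condition on the data is needed. Suppose the $q$-th moments of the simulator are bounded, for some $q\ge\beta$, and normalize the bound to one. Let the data come from an arbitrary distribution, and let an adversary replace a fraction $\epsilon$ of them. With probability $1-\delta$, the posterior expectation of the excess divergence is at most a term due to the prior plus a constant times
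\[
\sqrt{\frac{\eta\log(e/\delta)}{n}}+\frac{\log(e/\delta)}{n}+\epsilon\,\eta^{\frac{q-\beta}{2q-\beta}}+\epsilon^{2-\beta/q},
\]
where $\eta$ is the minimum divergence achievable by the model, capped at one. We prove that no procedure can improve any of the four terms. The posterior is the one in Eq.~\eqref{eq:post}: the data are not trimmed, and $q,\eta,\delta,\epsilon$ need not be known. The upper bound also covers models with unbounded location and scale.

Existing proofs for bounded kernels control the distance between the empirical and the true kernel mean embedding. Here that distance can be infinite, and one outlier can make it arbitrarily large. We use instead two dimension-free inequalities for score differences: a uniform deviation inequality which needs no moments (Lemma~\ref{lem:rad}), and an interpolation inequality bounding the effect of any outlier by a power of the energy distance (Lemma~\ref{lem:interp}).

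Section~\ref{sec:setup} defines the excess score for arbitrary data distributions. Section~\ref{sec:conc} gives the generalization bound and its optimality, and Section~\ref{sec:rob} treats the posterior influence function. We review earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:concl}. Proofs are in Appendix~\ref{app}.

\subsection{Notation}
The data space $\X$ is a separable real Hilbert space, such as $\R^d$. Since the energy score is translation invariant, the origin can be placed anywhere. The parameter space $\Theta$ is a measurable space and $\theta\mapsto P_\theta$ is a Markov kernel. The sample $\Yn=(Y_1,\dots,Y_n)$ is i.i.d.\ from a Borel probability measure $P_0$. An \emph{$\epsilon$-corruption} of $\Yn$ is any $\yn\in\X^n$ which differs from $\Yn$ in at most $\epsilon n$ entries. The empirical measures of $\Yn$ and $\yn$ are $P_n$ and $\hat P_n$. We write $Pf=\int f\dd P$ and, for $q\ge\beta$,
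\[
M_q(P)=\Big(\int\|x\|^q\,P(\dd x)\Big)^{\beta/q},
\]
so that $M_\beta(P)\le M_q(P)$. We assume that $M_\beta(P_\theta)<\infty$ for all $\theta$, so that the score is defined. Unless stated otherwise, $\beta\in(0,1]$, and $c,C$ denote positive constants which depend only on $(\beta,q)$ and may change from line to line. We set $0^0=1$.

\section{Bayesian inference using the energy score}\label{sec:setup}

\subsection{Background definitions}
For distributions with finite $\beta$-th moments, the divergence associated with $S$ is the squared energy distance
\[
D(P,Q)=2\,\E\|X-Y\|^\beta-\E\|X-X'\|^\beta-\E\|Y-Y'\|^\beta ,
\]
where $X,X'\sim P$ and $Y,Y'\sim Q$ are independent. To extend it, we use the classical representation \citep{schoenberg}
\begin{equation}\label{eq:schoenberg}
\|x\|^\beta=\int_0^\infty\big(1-e^{-t\|x\|^2}\big)\nu(\dd t),\qquad\nu(\dd t)=\frac{\beta/2}{\Gamma(1-\beta/2)}\,t^{-1-\beta/2}\,\dd t .
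\end{equation}
Let $\MMD_t$ be the Maximum Mean Discrepancy for the Gaussian kernel $k_t(x,y)=e^{-t\|x-y\|^2}$, that is, $\MMD_t^2(P,Q)=\iint k_t\,\dd(P-Q)\,\dd(P-Q)$. By Eq.~\eqref{eq:schoenberg},
\begin{equation}\label{eq:D}
D(P,Q)=\int_0^\infty\MMD_t^2(P,Q)\,\nu(\dd t).
\end{equation}
We take Eq.~\eqref{eq:D} as the definition of $D(P,Q)\in[0,\infty]$ for arbitrary $P,Q$. By Minkowski's inequality, $\sqrt D$ satisfies the triangle inequality.

\subsection{The excess score}
Subtracting $2\|y\|^\beta$ from the score does not change the posterior, and makes the score bounded in $y$ when $\beta\le1$. The same device is standard for the geometric median \citep{kemperman}. Hence
\[
J(\theta)=\int\big[S(P_\theta,y)-2\|y\|^\beta\big]P_0(\dd y)
\]
is finite for every $P_0$. Given a minimizer $\theta^\star$ of $J$, we set
\[
P_\star=P_{\theta^\star},\qquad\Delta(\theta)=J(\theta)-J(\theta^\star)\ge0,\qquad D_\star=D(P_\star,P_0)\in[0,\infty].
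\]
Lemma~\ref{lem:basic} shows that $D(P_\theta,P_0)=D_\star+\Delta(\theta)$. Therefore, when $D_\star<\infty$,
\[
\int\Delta(\theta)\,\pi_S(\dd\theta|\yn)=\int D(P_\theta,P_0)\,\pi_S(\dd\theta|\yn)-D(P_{\theta^\star},P_0),
\]
which is the quantity bounded by \citet{source}. The left-hand side remains meaningful when $D_\star=\infty$.

\section{Concentration properties of the energy score posterior}\label{sec:conc}

\subsection{Finite-sample generalization bound}\label{sec:bound}
We require the following:
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The function $J$ has a minimizer $\theta^\star$, not necessarily unique.
\item\label{A2} There are $q\ge\beta$, $M>0$ and $L\ge0$ such that $M_q(P_\theta)\le M+L\Delta(\theta)$ for all $\theta\in\Theta$.
\end{enumerate}
With $L=0$, Assumption~\ref{A2} does not involve $P_0$. It then holds with $M=B^\beta$ if the model is supported on a set of diameter $B$ containing the origin. It also holds, for every $q$, for the g-and-k model with parameters in $[0,4]^4$. Taking $L>0$ allows unbounded location and scale, again for every $P_0$ (Section~\ref{sec:verify}).

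For $\delta\in(0,1)$ and $\epsilon\in[0,1]$, define
\[
u=\log(e/\delta),\qquad\eta=\min\{1,D_\star/M\},\qquad a=\frac{q-\beta}{2q-\beta}\in[0,1/2),
\]
\begin{equation}\label{eq:psi}
\psi=\sqrt{\frac{\eta u}{n}}+\frac un+\epsilon\,\eta^{a}+\epsilon^{2-\beta/q}.
\end{equation}
The prior enters through the deterministic quantity
\[
\CC=\frac1{wn}\log\frac{Z(1/4)}{Z(3/2)},\qquad Z(s)=\int e^{-swn\Delta(\theta)}\pi(\dd\theta).
\]

\begin{theorem}\label{th:main}
Let $\beta\in(0,1]$, let $P_0$ be any probability measure on $\X$, and assume \ref{A1} and \ref{A2}. There are $c,C>0$, depending only on $(\beta,q)$, such that the following holds whenever $u\le n$ and $L(\sqrt{u/n}+\epsilon)\le c$. With probability at least $1-\delta$ over $\Yn$, simultaneously for all $\epsilon$-corruptions $\yn$, all priors and all $w>0$,
\[
\int\Delta(\theta)\,\pi_S(\dd\theta|\yn)\le r_n:=CM\psi+4\CC ,
\]
and, for all $v>0$,
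\[
\pi_S\Big(\Delta(\theta)>r_n+\frac{4v}{wn}\,\Big|\,\yn\Big)\le e^{-v}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. When $L=0$ there is no restriction on $\epsilon$.

To compare with earlier results, notice that $Z(1/4)\le1$ and $Z(3/2)\ge e^{-3wnr/2}\pi(\Delta\le r)$. Thus
\begin{equation}\label{eq:priorterm}
\CC\le\inf_{r\ge0}\Big\{\frac32r+\frac1{wn}\log\frac1{\pi(\Delta\le r)}\Big\}.
\end{equation}
The prior mass condition of \citet{source} reads $\pi(\Delta\le\alpha_1/\sqrt n)\ge e^{-\alpha_2\sqrt n}$. Under it, Theorem~\ref{th:main} gives
\[
\int\Delta(\theta)\,\pi_S(\dd\theta|\yn)\le\frac{6\alpha_1+4\alpha_2/w}{\sqrt n}+CM\Big(\sqrt{\frac{\log(e/\delta)}n}+\epsilon\Big).
\]
For $\epsilon=0$ this is their bound, up to constant factors, with a moment of the simulator in place of the diameter of the data space.

The full bound is smaller when the model fits well. Suppose that $\pi(\Delta\le r)\asymp r^\gamma$ as $r\to0$, as in a regular $p$-dimensional model with $\gamma=p/2$. For fixed $w$ and $s$, we have $Z(s)=\int_0^\infty\pi(\Delta\le v/(swn))e^{-v}\dd v\asymp n^{-\gamma}$, so $\CC=O(1/n)$. In the well-specified case the rate is then $\log(e/\delta)/n+\epsilon^{2-\beta/q}$, with no logarithmic factor in $n$.

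\begin{remark}[\textbf{Minimum score estimator}]\label{rem:erm}
By Proposition~\ref{prop:sandwich} in the Appendix, any minimizer $\hat\theta$ of $\sum_iS(P_\theta,y_i)$ satisfies $\Delta(\hat\theta)\le CM\psi$ on the same event.
\end{remark}

\begin{remark}[\textbf{Bounded kernels}]
Theorem~3 in \citet{source} also covers bounded kernels, and $\beta\in(1,2)$ on bounded spaces. These cases have a feature map $\phi$ with $\|\phi\|^2\le\kappa$, and the standard argument of \citet{briol} and \citet{finite} suffices for them. McDiarmid's inequality gives $\|(\hat P_n-P_0)\phi\|\le C\sqrt\kappa(\sqrt{u/n}+\epsilon)$. By the Cauchy--Schwarz inequality, the empirical excess score then differs from $\Delta(\theta)$ by at most $C\sqrt{\kappa(D_\star+\Delta(\theta))}(\sqrt{u/n}+\epsilon)$, for all $\theta$ at once. The last step of Appendix~\ref{app:main} gives the conclusion of Theorem~\ref{th:main} with $M=\kappa$, $a=1/2$ and $\beta/q=0$.
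\end{remark}

\subsection{Optimality of the bound}\label{sec:lower}
A \emph{procedure} is a measurable map $\yn\mapsto\hat\rho(\cdot|\yn)$ from data sets to probability measures on $\Theta$. This includes all posteriors and all point estimators.

\begin{theorem}\label{th:lower}
Let $\beta\in(0,1]$, $q\ge\beta$, $M>0$, $\eta,\epsilon\in[0,1]$, $\delta\le1/16$ and $u\le n$, and define $\psi$ by Eq.~\eqref{eq:psi}. There is a model on $\R$ with two elements, both satisfying $M_q(P_\theta)\le M$, with the following property. For every procedure $\hat\rho$, there are a distribution $P_0$ with $D_\star\le\eta M$ and a randomized $\epsilon$-corruption $\yn$ of $\Yn$ such that
\[
\Pr\Big(\int\Delta(\theta)\,\hat\rho(\dd\theta|\yn)\ge\frac{M\psi}{24}\Big)\ge\delta .
\]
\end{theorem}

Hence $M\psi$ is the minimax rate, in the worst case over models with $M_q(P_\theta)\le M$. By Eq.~\eqref{eq:priorterm}, the posterior attains it whenever $\pi(\Delta\le M\psi)\ge e^{-wnM\psi}$. For the model in Theorem~\ref{th:lower}, this holds with the uniform prior and any $w\ge1/M$.

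The restriction to $\beta\le1$ is also necessary.

\begin{proposition}\label{prop:beta}
Let $\beta\in(1,2)$, and consider the model on $\R$ consisting of the point masses at $-1$ and $1$. For every $n$, every $A>0$ and every procedure $\hat\rho$, there is a finitely supported $P_0$ such that $\int\Delta(\theta)\hat\rho(\dd\theta|\Yn)\ge A$ with probability at least $1/2$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\subsection{Well-specified case}
In a well-specified model, the dependence on the confidence level can be refined. Let $\phi$ be the feature map of the kernel $\|x\|^\beta+\|y\|^\beta-\|x-y\|^\beta$, and let $\Sigma$ be the covariance operator of $\phi(Y)$ for $Y\sim P_0$. Its trace is $\E\|Y-Y'\|^\beta\le2M$, while its operator norm can be much smaller.

\begin{theorem}\label{th:well}
If $P_0=P_\star$, then Theorem~\ref{th:main} holds with $M\psi$ replaced by
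\[
\frac{\tr\Sigma}{n}+\frac{\|\Sigma\|_{\mathrm{op}}\,u}{n}+M\Big(\epsilon+\frac un\Big)^{2-\beta/q}.
\]
\end{theorem}

The first two terms are the squared error of the sample mean of Gaussian vectors with covariance $\Sigma$. The proof is in Appendix~\ref{app:well}.

\subsection{Models with unbounded location and scale}\label{sec:verify}
The next result, proved in Appendix~\ref{app:verify}, derives \ref{A2} from a small-ball condition on the model.

\begin{proposition}\label{prop:verify}
Assume \ref{A1}. Suppose there are $\Lambda\ge1$ and $p\in(0,1]$ such that, for all $\theta$,
\begin{equation}\label{eq:smallball}
M_q(P_\theta)<\infty\qquad\text{and}\qquad P_\theta\big(\|X\|^\beta\ge M_q(P_\theta)/\Lambda\big)\ge p .
\end{equation}
Then, for every $P_0$, Assumption~\ref{A2} holds with
\[
L=10\Lambda/p^2,\qquad M=L\Big(4R^\beta+2\inf_\theta M_\beta(P_\theta)\Big),
\]
where $R>0$ is any number with $P_0(\|Y\|>R)\le1/(4L)$. Condition~\eqref{eq:smallball} holds for any family of Gaussian distributions, with $\Lambda,p$ depending only on $(\beta,q)$. It also holds for the location--scale family generated by any nondegenerate random vector with a finite $q$-th moment.
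\end{proposition}

Thus $L$ does not depend on $P_0$, and $M$ depends on $P_0$ through a single quantile.

\section{Global bias-robustness of the energy score posterior}\label{sec:rob}
In this section, $\Theta$ is a subset of a Euclidean space and the prior has a density. The \emph{posterior influence function} \citep{ghosh} is
\[
\PIF(z,\theta,\hat P_n)=\frac{\dd}{\dd s}\pi_S\big(\theta\,\big|\,(1-s)\hat P_n+s\delta_z\big)\Big|_{s=0},
\]
where $\pi_S(\theta|Q)\propto\pi(\theta)\exp\{-wn\int S(P_\theta,y)Q(\dd y)\}$.

\begin{theorem}\label{th:pif}
Let $\beta\in(0,1]$ and assume \ref{A1} and \ref{A2}.
\begin{enumerate}
\item If $L=0$, then for every data set
\[
\sup_{\theta\in\Theta}\sup_{z\in\X}|\PIF(z,\theta,\hat P_n)|\le8wnMe^{6wnM}\sup_{\theta\in\Theta}\pi(\theta).
\]
\item Under the conditions and on the event of Theorem~\ref{th:main}, for every $\epsilon$-corruption,
\[
\sup_{z\in\X}\int|\PIF(z,\theta,\hat P_n)|\,\dd\theta\le Cwn\big\{M(\eta+r_n/M)^a+Lr_n\big\}.
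\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pif}. The first statement extends Theorem~4 in \citet{source} to unbounded $\X$, and follows their argument once the score is centered. The second concerns the $L^1$ norm of the influence function and has no exponential factor. For a regular, well-specified model and uncorrupted data, it is of order $n^{q/(2q-\beta)}$.

\section{Related approaches}\label{sec:related}

For bounded kernels, \citet{mmdbayes} bound the expected posterior risk by $8D_\star+16/n$ under a prior mass condition, so the well-specified rate $1/n$ is known in that setting. Deviation bounds for minimum MMD estimators are due to \citet{briol}, and \citet{finite} treat adversarial contamination. \citet{dellaporta} give related guarantees for a posterior bootstrap. These results rely on a bounded kernel.

Among results for unbounded losses, \citet{matsubara} study a Stein discrepancy posterior under moment conditions on $P_0$. \citet{frazier} prove concentration for Gibbs measures with estimated losses, and verify their conditions for the energy distance when the data are sub-Gaussian. \citet{syring} and \citet{mildner} give contraction rates for general Gibbs posteriors under high-level conditions on the fluctuations of the loss. Rho-posteriors \citep{baraud,khribch} satisfy oracle inequalities for arbitrary $P_0$, but are built from model densities. The energy score has also been analyzed recently in distributional regression \citep{chai,chen,kunkel}. We know of no earlier bound for the energy score posterior which holds for arbitrary $P_0$, or which identifies the cost of contamination on an unbounded space.

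Bounds of the form in Theorem~\ref{th:well} are familiar from robust mean estimation, where they are obtained by trimming \citep{lugosi} or, for kernel mean embeddings, by median-of-means \citep{monk}. Those methods modify the empirical mean and assume moments of the data. In our setting, the moments of the model have the effect of a truncation. \citet{modeste} bound the Wasserstein distance by a dimension-dependent power of the energy distance. Lemma~\ref{lem:interp} controls a smaller class of test functions, with an exponent independent of the dimension.

Several of our tools are standard. Localization through star-shaped classes follows \citet{bartlett}, and the ratio defining $\CC$ is in the spirit of the localized bounds of \citet{catoni}. Condition~\eqref{eq:smallball} is of the type introduced by \citet{mendelson}. The lower bounds use two-point testing \citep{tsybakov}.

\section{Conclusion}\label{sec:concl}
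For $\beta\le1$, the energy score posterior satisfies a generalization bound for every data distribution and under adversarial contamination. Up to the prior term, the rate is minimax optimal, and no such bound exists for $\beta>1$. We have not optimized the constants, so the bound of \citet{source} can be numerically smaller on a bounded space. In particular, we do not identify the breakdown point when $L>0$. Our results concern the posterior in Eq.~\eqref{eq:post}, and do not account for the error of pseudo-marginal or stochastic-gradient samplers.

\appendix
\section{Proofs of theoretical results}\label{app}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
We first record the Hilbert space structure of the score and prove the two dimension-free inequalities. We then compare the empirical and expected excess scores uniformly in $\theta$, and finally pass to the posterior.

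\subsubsection{Lemmas on the energy kernel}
Let $K(x,y)=\|x\|^\beta+\|y\|^\beta-\|x-y\|^\beta$. Since $\|x-y\|^\beta$ is a metric for $\beta\le1$,
\begin{equation}\label{eq:K}
0\le K(x,y)\le2\min\{\|x\|^\beta,\|y\|^\beta\}.
\end{equation}
By Eq.~\eqref{eq:schoenberg}, $K=\int K_t\,\nu(\dd t)$, where $K_t(x,y)=k_t(x,y)-k_t(x,0)-k_t(0,y)+1$. This is the inner product of $k_t(x,\cdot)-k_t(0,\cdot)$ and $k_t(y,\cdot)-k_t(0,\cdot)$, so $K$ is positive definite; see also \citet{sejdinovic}. Let $\HH$ be its reproducing kernel Hilbert space, which is separable, and let $\phi(x)=K(x,\cdot)$. Then $\|\phi(x)\|_\HH^2=2\|x\|^\beta$. For $M_\beta(P)<\infty$, put $\mu_P=\int\phi\,\dd P$, and write $\mu_\theta=\mu_{P_\theta}$ and $\mu_\star=\mu_{P_\star}$.

\begin{lemma}\label{lem:basic}
If $M_\beta(P)$ and $M_\beta(Q)$ are finite, then
\[
S(P,y)-2\|y\|^\beta=\|\mu_P\|_\HH^2-2\langle\mu_P,\phi(y)\rangle,\qquad D(P,Q)=\|\mu_P-\mu_Q\|_\HH^2\le2M_\beta(P)+2M_\beta(Q).
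\]
For arbitrary $P_0$, we have $D(P_\theta,P_0)=D_\star+\Delta(\theta)$ in $[0,\infty]$.
\end{lemma}
\begin{proof}
The two identities in the display follow by expanding $K$. For the inequality, Eq.~\eqref{eq:K} gives $\langle\mu_P,\mu_Q\rangle\ge0$ and $\|\mu_P\|_\HH^2\le2M_\beta(P)$.

The sign of $k_t(x,y)-k_t(0,y)$ does not depend on $t$. Hence
\[
\int|K_t(x,y)|\,\nu(\dd t)\le\|x\|^\beta+\big|\|x-y\|^\beta-\|y\|^\beta\big|\le2\|x\|^\beta .
\]
We may therefore apply Fubini's theorem to $J(\theta)=\iint K\,\dd P_\theta\,\dd P_\theta-2\iint K\,\dd P_\theta\,\dd P_0$. This gives the absolutely convergent integral
\[
J(\theta)=\int\big[\MMD_t^2(P_\theta,P_0)-\MMD_t^2(\delta_0,P_0)\big]\nu(\dd t).
\]
So $D(P_\theta,P_0)=D(\delta_0,P_0)+J(\theta)$ for every $\theta$, which proves the last claim.
\end{proof}

The next lemma shows that $P_0$ inherits some tail control from the model when the two are close. We use that
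\begin{equation}\label{eq:nu}
0.56\,R^\beta\le\nu\big([R^{-2},\infty)\big)=R^\beta/\Gamma(1-\beta/2)\le R^\beta .
\end{equation}

\begin{lemma}\label{lem:tail}
For all $R>0$, $\int\min\{\|y\|,R\}^\beta P_0(\dd y)\le3\big(M_\beta(P_\star)+\sqrt{R^\beta D_\star}\big)$.
\end{lemma}
\begin{proof}
Let $T(y)=\int_{t\ge R^{-2}}(1-e^{-t\|y\|^2})\nu(\dd t)$, so that $T(y)\le\|y\|^\beta$. Restricting the integral to $t\ge\min\{\|y\|,R\}^{-2}$ and using Eq.~\eqref{eq:nu} gives
\[
T(y)\ge0.56\,(1-e^{-1})\min\{\|y\|,R\}^\beta\ge\tfrac13\min\{\|y\|,R\}^\beta .
\]
The function $k_t(0,\cdot)$ has unit norm in the space associated with $k_t$, so $|(P_0-P_\star)k_t(0,\cdot)|\le\MMD_t(P_0,P_\star)$. The Cauchy--Schwarz inequality and Eqs.~\eqref{eq:D} and \eqref{eq:nu} now give $|(P_0-P_\star)T|\le\sqrt{R^\beta D_\star}$.
\end{proof}

\subsubsection{Two dimension-free inequalities}
Below, $\xi_1,\xi_2,\dots$ are independent uniform signs.

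\begin{lemma}\label{lem:rad}
For any $y_1,\dots,y_N\in\X$,
\[
\E\sup_{x\ne0}\frac1{\|x\|^\beta}\Big|\sum_{i=1}^N\xi_iK(x,y_i)\Big|\le30\sqrt N .
\]
\end{lemma}
\begin{proof}
Since $K(x,0)=0$, we may assume $0<\|y_1\|\le\dots\le\|y_N\|$. For unit vectors $v_1,\dots,v_N$ in a Hilbert space, let $V(v)=\max_I\|\sum_{i\in I}\xi_iv_i\|$, where $I$ ranges over intervals of indices. Doob's $L^2$ inequality gives $\E V(v)\le4\sqrt N$. If the weights $\lambda_i\in[0,A]$ are monotone on an interval $I$, then
\begin{equation}\label{eq:abel}
\Big\|\sum_{i\in I}\lambda_i\xi_iv_i\Big\|=\Big\|\int_0^A\sum_{i\in I:\,\lambda_i>t}\xi_iv_i\,\dd t\Big\|\le A\,V(v).
\end{equation}
Put $\hat y_i=y_i/\|y_i\|$. Let $W$ denote $V(v)$ for $v_i=\phi(y_i)/\|\phi(y_i)\|_\HH$. For $l\ge0$, let $V_l$ denote $V(v)$ for the tensor powers $v_i=\hat y_i^{\otimes l}$, with $\hat y_i^{\otimes0}=1$. These random variables do not depend on $x$.

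Fix $x\neq0$, and put $r=\|x\|$ and $\hat x=x/r$. On the interval of indices with $\|y_i\|\le3r$, write
\[
\frac{K(x,y_i)}{r^\beta}=2\Big(\frac{\|y_i\|}r\Big)^{\beta/2}\Big\langle\frac{\phi(x)}{\|\phi(x)\|_\HH},\frac{\phi(y_i)}{\|\phi(y_i)\|_\HH}\Big\rangle .
\]
By Eq.~\eqref{eq:abel}, these indices contribute at most $2\sqrt3\,W$.

For the remaining indices, $s_i=r/\|y_i\|<1/3$. Let $b_k=\binom{\beta/2}{k}$, so that $\sum_{k\ge1}|b_k|=1$. Since $2s_i+s_i^2<7/9$, the following expansion converges absolutely:
\begin{align*}
\frac{K(x,y_i)}{r^\beta}&=1-s_i^{-\beta}\Big[\big(1-2s_i\langle\hat x,\hat y_i\rangle+s_i^2\big)^{\beta/2}-1\Big]\\
&=1-\sum_{k\ge1}b_k\sum_{l=0}^k\binom kl(-2)^l\,s_i^{2k-l-\beta}\,\langle\hat x^{\otimes l},\hat y_i^{\otimes l}\rangle .
\end{align*}
As $2k-l\ge1\ge\beta$, the weights $s_i^{2k-l-\beta}$ are monotone in $i$ and at most $3\cdot3^{-(2k-l)}$. By Eq.~\eqref{eq:abel}, the supremum in the statement is at most
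\[
2\sqrt3\,W+V_0+3\sum_{k\ge1}|b_k|\sum_{l=0}^k\binom kl\Big(\frac23\Big)^l\Big(\frac19\Big)^{k-l}V_l .
\]
Its expectation is at most $4\sqrt N(2\sqrt3+1+3)\le30\sqrt N$.
\end{proof}

\begin{lemma}\label{lem:interp}
If $M_q(P)\le2$ and $M_q(Q)\le2$, then $\sup_{y\in\X}|\langle\mu_P-\mu_Q,\phi(y)\rangle|\le C\,D(P,Q)^a$.
\end{lemma}
\begin{proof}
Write $f(y)=\langle\mu_P-\mu_Q,\phi(y)\rangle$ and $D=D(P,Q)$. We may assume $D>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|f(y)|\le\sqrt{2D}\,\|y\|^{\beta/2}.
\end{equation}
For large $y$, we improve this bound by extrapolating along the line through $y$.

Fix a unit vector $v$, and let $k=\lceil q\rceil-1$. For $x\in\X$, let $z$ be the complex number with $\operatorname{Re}z=\langle x,v\rangle$, $|z|=\|x\|$ and $\operatorname{Im}z\ge0$. For real $s$, we have $\|v-sx\|=|1-sz|$. Put $\zeta=|s|\|x\|$. If $\zeta\le1$, then
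\[
\|v-sx\|^\beta=(1-sz)^{\beta/2}(1-s\bar z)^{\beta/2}=1+\sum_{j\ge1}c_j(x)s^j .
\]
The coefficients of each binomial series have absolute sum $2$. Hence $|c_j(x)|\le\bar c_j\|x\|^j$ for constants with $\sum_{j\ge1}\bar c_j=3$. We claim that, for all $x$ and all $s\in\R$,
\begin{equation}\label{eq:taylor}
\Big|\|v-sx\|^\beta-1-\sum_{j=1}^kc_j(x)s^j\Big|\le4\zeta^q .
\end{equation}
Indeed, the left-hand side is at most $3\zeta^{k+1}$ if $\zeta\le1$, and at most $\zeta^\beta+3\zeta^k$ if $\zeta>1$, while $\max\{\beta,k\}\le q\le k+1$.

For $s\ne0$, we have $|s|^\beta K(x,v/s)=|s|^\beta\|x\|^\beta-(\|v-sx\|^\beta-1)$. Integrating against $P-Q$ and using Eq.~\eqref{eq:taylor} gives
\begin{equation}\label{eq:split}
|s|^\beta f(v/s)=F(s)+G(s),\qquad|G(s)|\le C|s|^q,
\end{equation}
where $F$ is a linear combination of $|s|^\beta,s,\dots,s^k$. Fix $R>0$. By Eqs.~\eqref{eq:cs} and \eqref{eq:split},
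\[
\sup_{|t|\le1}|F(t/R)|\le B:=\sqrt{2D}\,R^{-\beta/2}+CR^{-q}.
\]
The functions $|t|^\beta,t,\dots,t^k$ are linearly independent on $[-1,1]$, because $|t|^\beta$ is not differentiable at zero. All norms on their span are equivalent. So the coefficients of $t\mapsto F(t/R)$ in this basis have absolute sum at most $CB$, with $C$ depending only on $\beta$ and $k$. Since $|t|^j\le|t|^\beta$ for $j\ge1$ and $|t|\le1$, we obtain $|F(s)|\le CB(R|s|)^\beta$ for $|s|\le1/R$.

For $\|y\|\ge R$, take $v=y/\|y\|$ and $s=1/\|y\|$ in Eq.~\eqref{eq:split}. This gives
\[
|f(y)|\le CBR^\beta+Cs^{q-\beta}\le C\big(\sqrt D\,R^{\beta/2}+R^{\beta-q}\big).
\]
By Eq.~\eqref{eq:cs}, the last bound also holds for $\|y\|\le R$. Choosing $R=D^{-1/(2q-\beta)}$ makes both terms equal to $D^a$.
\end{proof}

\subsubsection{Uniform comparison of the empirical and expected excess scores}
We use Talagrand's inequality in the following form.

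\begin{lemma}[\citealp{bousquet}]\label{lem:tal}
Let $\mathcal F$ be a countable class of measurable functions with $\|f\|_\infty\le b$ and $\operatorname{Var}_{P_0}(f)\le\sigma^2$, and let $U=\sup_{f\in\mathcal F}|(P_n-P_0)f|$. With probability at least $1-e^{-u}$,
\[
U\le C\big(\E U+\sigma\sqrt{u/n}+bu/n\big),
\]
where $C$ is an absolute constant.
\end{lemma}

The classes below are uniformly bounded subsets of the separable space $\HH$. Convergence in $\HH$ implies pointwise convergence, so the suprema can be taken over countable subclasses.

For $M_\beta(P)<\infty$, define
\[
f_P(y)=\langle\mu_P-\mu_\star,\phi(y)\rangle=\int K(x,y)\,(P-P_\star)(\dd x),\qquad f_\theta=f_{P_\theta}.
\]
Eq.~\eqref{eq:K} implies
\begin{equation}\label{eq:fsup}
\|f_P\|_\infty\le2\max\{M_\beta(P),M_\beta(P_\star)\}.
\end{equation}
Let $\Delta_n(\theta)=n^{-1}\sum_i[S(P_\theta,y_i)-S(P_\star,y_i)]$. By Lemma~\ref{lem:basic}, $\Delta_n(\theta)-\Delta(\theta)=-2(\hat P_n-P_0)f_\theta$. Hence, for every $\epsilon$-corruption,
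\begin{equation}\label{eq:decomp}
|\Delta_n(\theta)-\Delta(\theta)|\le2|(P_n-P_0)f_\theta|+4\epsilon\|f_\theta\|_\infty .
\end{equation}

\begin{proposition}\label{prop:sandwich}
Under the conditions of Theorem~\ref{th:main}, with probability at least $1-\delta/e$, for all $\epsilon$-corruptions and all $\theta\in\Theta$,
\[
|\Delta_n(\theta)-\Delta(\theta)|\le\tfrac12\Delta(\theta)+CM\psi .
\]
\end{proposition}
\begin{proof}
Rescaling the data space by $M^{-1/\beta}$ divides $S$, $D$, $\Delta$ and $M_q$ by $M$, and leaves $L$ and $\eta$ unchanged. We may thus assume $M=1$. Then \ref{A2} gives $M_q(P_\star)\le1$. We write $\Delta=\Delta(\theta)$ and $D_\theta=D(P_\theta,P_\star)$.

\emph{Step 1: deterministic bounds.} Let $\Theta_1=\{\theta:L\Delta(\theta)\le1\}$ and $\Theta_2=\Theta\setminus\Theta_1$. On $\Theta_1$,
\begin{equation}\label{eq:T1}
M_q(P_\theta)\le2,\qquad D_\theta\le6\eta+2\Delta,\qquad\|f_\theta\|_\infty\le C(\eta+\Delta)^a .
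\end{equation}
The first bound is \ref{A2}. If $\eta=1$, the second follows from $D_\theta\le2M_\beta(P_\theta)+2$. If $\eta<1$, then $D_\star=\eta$, and it follows from the triangle inequality $\sqrt{D_\theta}\le\sqrt{\eta+\Delta}+\sqrt\eta$. The third bound follows from Lemma~\ref{lem:interp}. On $\Theta_2$, by \ref{A2}, Lemma~\ref{lem:basic} and Eq.~\eqref{eq:fsup},
\begin{equation}\label{eq:T2}
M_q(P_\theta)\le2L\Delta,\qquad D_\theta\le6L\Delta\le6(L\Delta)^2,\qquad\|f_\theta\|_\infty\le4L\Delta .
\end{equation}

\emph{Step 2: a localized supremum.} Let $\tau=\eta+u/n\le2$ and $R=\tau^{-1/\beta}$. We have
\begin{equation}\label{eq:trunc}
\int\min\{\|y\|^\beta,1/\tau\}\,P_0(\dd y)\le6,\qquad\text{and hence}\qquad P_0(\|Y\|>R)\le6\tau .
\end{equation}
This is trivial if $\tau\ge1$. If $\tau<1$, then $D_\star=\eta\le\tau$, and it follows from Lemma~\ref{lem:tail}.

Let $\mathcal P$ be the set of all probability measures $P$ on $\X$ with $M_\beta(P)\le2$ and $D(P,P_\star)\le\tau$, and let $U=\sup_{P\in\mathcal P}|(P_n-P_0)f_P|$. For $P\in\mathcal P$, Eqs.~\eqref{eq:fsup} and \eqref{eq:cs} give
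\[
f_P(y)^2\le\min\{16,2\tau\|y\|^\beta\}\le16\tau\min\{\|y\|^\beta,1/\tau\}.
\]
Thus $\|f_P\|_\infty\le4$ and $P_0f_P^2\le96\tau$.

By symmetrization, $\E U\le(2/n)\,\E\sup_{P\in\mathcal P}|\sum_i\xi_if_P(Y_i)|$. We split the sum at radius $R$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:trunc},
\[
\E\sup_{P\in\mathcal P}\Big|\sum_{i:\|Y_i\|\le R}\xi_if_P(Y_i)\Big|\le\sqrt\tau\;\E\Big\|\sum_{i:\|Y_i\|\le R}\xi_i\phi(Y_i)\Big\|_\HH\le\sqrt{12\tau n}.
\]
Let $N$ be the number of indices with $\|Y_i\|>R$. We apply Lemma~\ref{lem:rad} to these points, conditionally on $\Yn$, and use $M_\beta(P)+M_\beta(P_\star)\le3$. This gives
\[
\E\sup_{P\in\mathcal P}\Big|\sum_{i:\|Y_i\|>R}\xi_if_P(Y_i)\Big|\le90\,\E\sqrt N\le90\sqrt{6\tau n}.
\]
So $\E U\le C\sqrt{\tau/n}$. Since $u\ge1$ and $u/n\le\tau$, Lemma~\ref{lem:tal} shows that $U\le C\sqrt{\tau u/n}$ with probability at least $1-e^{-u}=1-\delta/e$. We work on this event.

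\emph{Step 3: extension to the whole model.} Given $\theta$, let $\lambda^{-1}=\max\{1,\sqrt{D_\theta/\tau},M_\beta(P_\theta)\}$. The mixture $P=\lambda P_\theta+(1-\lambda)P_\star$ has $M_\beta(P)\le2$ and $D(P,P_\star)=\lambda^2D_\theta\le\tau$, so it belongs to $\mathcal P$. Since $f_P=\lambda f_\theta$,
\begin{equation}\label{eq:all}
|(P_n-P_0)f_\theta|\le C\sqrt{u/n}\,\max\big\{\sqrt\tau,\sqrt{D_\theta},\sqrt\tau\,M_\beta(P_\theta)\big\}.
\end{equation}

\emph{Step 4: conclusion.} On $\Theta_2$, Eqs.~\eqref{eq:decomp}, \eqref{eq:T2} and \eqref{eq:all} give
\[
|\Delta_n-\Delta|\le CL\big(\sqrt{u/n}+\epsilon\big)\Delta\le\Delta/2,
\]
provided $c$ is small enough. On $\Theta_1$, Eqs.~\eqref{eq:T1} and \eqref{eq:all} give
\begin{equation}\label{eq:samp}
2|(P_n-P_0)f_\theta|\le C\sqrt{\frac un}\Big(\sqrt\eta+\sqrt{\frac un}+\sqrt\Delta\Big)\le\frac\Delta4+C\Big(\sqrt{\frac{\eta u}n}+\frac un\Big).
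\end{equation}
Finally, $1/(1-a)=2-\beta/q$, so Young's inequality gives
\begin{equation}\label{eq:cont}
4\epsilon\|f_\theta\|_\infty\le C\epsilon\eta^a+C\epsilon\Delta^a\le\frac\Delta4+C\big(\epsilon\eta^a+\epsilon^{2-\beta/q}\big).
\end{equation}
For $a=0$ the last step is immediate. Inserting Eqs.~\eqref{eq:samp} and \eqref{eq:cont} in Eq.~\eqref{eq:decomp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
On the event of Proposition~\ref{prop:sandwich}, we have $\Delta/2-A\le\Delta_n\le3\Delta/2+A$ on $\Theta$, with $A=CM\psi$. This event involves neither the prior nor $w$. On it, the normalizing constant $\int e^{-wn\Delta_n}\dd\pi$ is positive and finite, and
\[
\int e^{wn\Delta/4}\,\pi_S(\dd\theta|\yn)=\frac{\int e^{wn(\Delta/4-\Delta_n)}\dd\pi}{\int e^{-wn\Delta_n}\dd\pi}\le e^{2wnA}\,\frac{Z(1/4)}{Z(3/2)}=e^{wn(8A+4\CC)/4}.
\]
Jensen's inequality gives the first claim and Markov's inequality gives the second.
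\end{proof}

\subsection{Proof of Theorem~\ref{th:lower} and Proposition~\ref{prop:beta}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By rescaling, we may take $M=1$. For $R>0$, let $Q_p=(1-p)\delta_0+p\delta_R$. Then
\[
D(Q_p,Q_{p'})=2R^\beta(p-p')^2,\qquad M_q(Q_p)=p^{\beta/q}R^\beta .
\]
Given $\bar p$ and $0<g\le h$, consider the model $\{Q_{\bar p-h},Q_{\bar p+h}\}$ and the data distributions $P_0^\pm=Q_{\bar p\pm g}$. Under $P_0^\pm$, the best element of the model is $Q_{\bar p\pm h}$, and $D_\star=2R^\beta(h-g)^2$. The other element has excess score $8R^\beta hg$.

A procedure defines a test between $P_0^+$ and $P_0^-$, which selects an element with $\hat\rho$-mass at least $1/2$. When this test errs, $\int\Delta\,\dd\hat\rho\ge4R^\beta hg$. We give two constructions in which every test errs with probability at least $\delta$ under one of the two hypotheses.

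\emph{Sampling terms.} Take $R=1$, $\bar p=1/2$, $g=\frac18\sqrt{u/n}$ and $h=g+\sqrt\eta/4<1/2$, with no corruption. Both elements have $M_q\le1$, and $D_\star=\eta/8$. The Kullback--Leibler divergence between the laws of the two samples is
\[
2ng\log\frac{1+2g}{1-2g}\le16ng^2=u/4 .
\]
By the Bretagnolle--Huber inequality \citep[Theorem~2.2]{tsybakov}, the larger error probability of any test is at least $\frac14e^{-u/4}$. This exceeds $\delta$ when $\delta\le1/16$. Moreover,
\[
4R^\beta hg\ge\psi_1/16,\qquad\psi_1:=\sqrt{\eta u/n}+u/n .
\]

\emph{Contamination terms.} Suppose $\epsilon>0$, and put $m=\eta^{q/(2q-\beta)}$. Take $g=\epsilon/4$, $\bar p=h=(\epsilon+m)/4\le1/2$ and $R=(2h)^{-1/q}$. Both elements have $M_q\le1$. Since $2h\ge m/2$,
\[
D_\star=2(2h)^{-\beta/q}(m/4)^2\le m^{2-\beta/q}=\eta .
\]
Couple samples $\Yn^\pm$ from $P_0^\pm$ so that each pair of entries differs with probability $2g=\epsilon/2$. By Markov's inequality, at most $\epsilon n$ entries differ with probability at least $1/2$. Under $P_0^+$, the adversary replaces $\Yn^+$ by $\Yn^-$ whenever this happens. Under $P_0^-$, it does nothing. The two error probabilities of any test then sum to at least $1/2$, so one of them is at least $1/4\ge\delta$. Moreover,
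\[
4R^\beta hg=\frac\epsilon2(2h)^{1-\beta/q}\ge\frac\epsilon4\max\{\epsilon,m\}^{1-\beta/q}\ge\psi_2/8,\qquad\psi_2:=\epsilon\eta^a+\epsilon^{2-\beta/q}.
\]

We use whichever construction gives the larger bound. Since $\max\{\psi_1/16,\psi_2/8\}\ge(\psi_1+\psi_2)/24$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
By symmetry, we may assume that $\hat\rho(\cdot|0,\dots,0)$ gives mass at least $1/2$ to the point mass at $-1$. Let $P_0=(1-p)\delta_0+p\delta_R$, with $p=1/(2n)$ and $R>1$. All observations are zero with probability at least $1/2$. On that event, $\int\Delta\,\dd\hat\rho\ge p[(R+1)^\beta-(R-1)^\beta]$. Since $\beta>1$, this tends to infinity with $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:well}}\label{app:well}
\begin{proof}
Again take $M=1$. Now $\eta=0$ and $D_\theta=\Delta(\theta)$. Only Eq.~\eqref{eq:samp} needs to be replaced. Let
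\[
\tau'=\frac{\tr\Sigma}n+\frac{\|\Sigma\|_{\mathrm{op}}\,u}n+\Big(\frac un\Big)^{1/(1-a)},\qquad\mathcal P'=\{P:M_q(P)\le2,\ D(P,P_\star)\le\tau'\},
\]
and let $U'=\sup_{P\in\mathcal P'}|(P_n-P_0)f_P|$. By the Cauchy--Schwarz inequality, $\E U'\le\sqrt{\tau'\tr\Sigma/n}$. On $\mathcal P'$, we have $\operatorname{Var}_{P_0}(f_P)\le\tau'\|\Sigma\|_{\mathrm{op}}$, and Lemma~\ref{lem:interp} gives $\|f_P\|_\infty\le C(\tau')^a$. Since $u/n\le(\tau')^{1-a}$, Lemma~\ref{lem:tal} gives $U'\le C\tau'$ with probability at least $1-\delta/e$.

For $\theta\in\Theta_1$, put $\lambda^{-1}=\max\{1,\sqrt{\Delta/\tau'}\}$. Then $\lambda P_\theta+(1-\lambda)P_\star\in\mathcal P'$, so
\[
2|(P_n-P_0)f_\theta|\le C\big(\tau'+\sqrt{\tau'\Delta}\big)\le\Delta/4+C\tau' .
\]
The intersection of this event with that of Proposition~\ref{prop:sandwich} has probability at least $1-2\delta/e\ge1-\delta$. On it, the bound on $\Theta_2$ and Eq.~\eqref{eq:cont} are unchanged, and $\epsilon\eta^a\le\epsilon^{2-\beta/q}$. We conclude as in the proof of Theorem~\ref{th:main}.
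\end{proof}

\subsection{Proof of Proposition~\ref{prop:verify}}\label{app:verify}
\begin{proof}
Fix $\theta$ with $M_q(P_\theta)>0$, and define $r$ by $r^\beta=M_q(P_\theta)/\Lambda$. For $t\ge r^{-2}$, Eq.~\eqref{eq:smallball} gives
\[
\MMD_t(P_\theta,\delta_0)\ge1-P_\theta k_t(0,\cdot)\ge p(1-e^{-1}).
\]
By Eqs.~\eqref{eq:D} and \eqref{eq:nu}, $\|\mu_\theta\|_\HH^2=D(P_\theta,\delta_0)\ge p^2r^\beta/5=2M_q(P_\theta)/L$. By Eq.~\eqref{eq:K},
\[
\iint K\,\dd P_\theta\,\dd P_0\le2R^\beta+2P_0(\|Y\|>R)\,M_\beta(P_\theta)\le2R^\beta+\frac{M_q(P_\theta)}{2L}.
\]
Therefore $J(\theta)\ge M_q(P_\theta)/L-4R^\beta$. Since $K\ge0$, we also have $J(\theta^\star)\le\inf_{\theta'}\|\mu_{\theta'}\|_\HH^2\le2\inf_{\theta'}M_\beta(P_{\theta'})$. Subtracting gives \ref{A2}.

If $X$ is Gaussian, with any mean and covariance, then $(\E\|X\|^q)^{1/q}\le C(\E\|X\|^2)^{1/2}$ and $\E\|X\|^4\le3(\E\|X\|^2)^2$. The Paley--Zygmund inequality gives $\Pr(\|X\|^2\ge\E\|X\|^2/2)\ge1/12$, which proves Eq.~\eqref{eq:smallball}.

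Finally, let $X=x_0+\sigma W$ with $x_0\in\X$, $\sigma\ge0$ and $W$ nondegenerate with a finite $q$-th moment. Let $W'$ be an independent copy of $W$. Choose $r_0,r_1>0$ with $p_0:=\Pr(\|W-W'\|\ge2r_0)>0$ and $\Pr(\|W\|\le r_1)\ge1/2$. We always have $\Pr(\|X\|\ge\sigma r_0)\ge p_0/2$. If $\|x_0\|\ge2\sigma r_1$, we also have $\Pr(\|X\|\ge\|x_0\|/2)\ge1/2$. In all cases, $\|X\|$ is at least a fixed multiple of $\|x_0\|+\sigma$ with probability at least $p_0/2$. Since $(\E\|X\|^q)^{1/q}$ is at most a fixed multiple of $\|x_0\|+\sigma$, Eq.~\eqref{eq:smallball} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pif}}\label{app:pif}
\begin{proof}
Let $b_z(\theta)=-2(f_\theta(z)-\hat P_nf_\theta)$. By Lemma~\ref{lem:basic}, the perturbed posterior density is proportional to $\pi(\theta)\exp\{-wn(\Delta_n(\theta)+sb_z(\theta))\}$. By Eq.~\eqref{eq:fsup} and \ref{A2},
\[
|b_z(\theta)|\le4\|f_\theta\|_\infty\le8(M+L\Delta(\theta)).
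\]
In the first statement, $\Delta_n$ and $b_z$ are bounded. In the second, $\Delta_n\ge\Delta/2-CM\psi$. In both cases, dominated convergence allows differentiation under the integral sign near $s=0$, and
\[
\PIF(z,\theta,\hat P_n)=-wn\,\pi_S(\theta|\yn)\Big(b_z(\theta)-\int b_z(\theta')\,\pi_S(\dd\theta'|\yn)\Big).
\]

If $L=0$, both $\|\mu_\theta\|_\HH^2$ and $\langle\mu_\theta,\phi(y)\rangle$ lie in $[0,2M]$ for all $\theta$ and $y$. Hence $|b_z(\theta)-b_z(\theta')|\le8M$ and $|\Delta_n(\theta)-\Delta_n(\theta')|\le6M$ for all $\theta,\theta'$. The latter gives $\pi_S(\theta|\yn)\le e^{6wnM}\pi(\theta)$, and the first statement follows.

For the second statement, the formula above gives
\[
\int|\PIF(z,\theta,\hat P_n)|\,\dd\theta\le8wn\int\|f_\theta\|_\infty\,\pi_S(\dd\theta|\yn).
\]
Undoing the rescaling in Eqs.~\eqref{eq:T1} and \eqref{eq:T2}, we have $\|f_\theta\|_\infty\le CM(\eta+\Delta(\theta)/M)^a+4L\Delta(\theta)$. This bound is concave and nondecreasing in $\Delta(\theta)$, so the claim follows from Jensen's inequality and Theorem~\ref{th:main}.
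\end{proof}

\end{document}
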